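# Beyond Merged Sketches: Near-Optimal Federated Conformal Prediction from Score-Space Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates a threshold from $n$ scores held by $K$ heterogeneous clients, each of which can upload only about $m$ of them. A recent method, FCPJS, estimates the ratio of global to local score densities from quantile sketches and uses it as an importance weight. For the mixture target, however, the pooled scores need no reweighting, and merging randomized sketches already locates their quantile within $1/(m\sqrt K)$. We ask whether the ratios can ever beat merging, and show that they can. Our one-round method, Federated Conformal Prediction with Ratio Interpolation (FCPRI), (i) fills the gaps in each client's sketch with reweighted scores from all clients, and (ii) corrects the result by random audits. Its marginal coverage is at least $1-\alpha$ under arbitrary joint shift. If the ratios are bounded and $\beta$-Hölder near the target quantile, its coverage error is

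$$\widetilde O\left(\frac1{\sqrt n}+\frac1{m^{1+\beta}\sqrt K}+\frac1{Km}\right),$$

without knowledge of $\beta$ and without any smoothness of the score distributions themselves. We prove that merged sketches cannot exploit this structure, and that the rate is optimal up to logarithms among protocols that serve a range of levels, with any number of rounds.

## 1 INTRODUCTION

In federated learning (FL), the data needed to quantify a model's uncertainty stay with hospitals or devices, and only short summaries reach the server. Conformal prediction (CP) Vovk et al. [2005] reduces the task to finding a quantile of the nonconformity scores. Under *joint shift*, clients differ in covariates, labels and conditionals. Each client then has its own score distribution, and the server needs a quantile of their mixture.

The standard approach merges one quantile sketch per client Lu et al. [2023]. Shi et al. [2026] propose to compare the sketches as well. Their method, FCPJS, weights each calibration score by a finite-difference estimate of the global-to-local score density ratio. For positive Lipschitz densities and sketches of accuracy $1/m$, they bound the coverage error by $O(1/\sqrt n+1/\sqrt m)$.

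This leaves the benefit of the ratios unclear. When the test distribution mixes clients in proportion to their sample sizes, the unweighted pooled empirical distribution is unbiased for it. Its quantile loses at most $1/n$ in coverage Bhattacharyya and Barber [2024], and merged randomized sketches approximate that quantile within $O(1/(m\sqrt K))$ Huang et al. [2011]. This leads to our question: *Can score-space density ratios make federated calibration more accurate than any merge of the clients' sketches, and by how much?*

We answer it with **Federated Conformal Prediction with Ratio Interpolation (FCPRI)**. A smooth ratio means that a client's score distribution has the same fine structure as the global one. That structure needs to be transmitted only once, and all clients can share the cost. FCPRI therefore applies the weights in the opposite direction from FCPJS: it reweights a small pooled sample to reconstruct each client's distribution between the knots of its sketch. Clients also reveal a few randomly chosen finer knots. These remove the bias of the reconstruction and certify its error, even when the ratios are rough.

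**Contributions.**

- We prove that every merged sketch with $b$ bits per client has worst-case error $\Omega(1/(b\sqrt K))$, however smooth the ratios are.
- We prove that FCPRI is valid in finite samples without overlap or smoothness, and that it adapts to the smoothness of each client's ratio. With Lipschitz ratios and enough clients, a client holding $n_1$ scores needs to upload $\widetilde O(n_1^{1/4})$ of them to reach centralized accuracy. Merging needs order $n_1^{1/2}$.
- We prove a lower bound that matches all three terms of our rate up to logarithms, even for interactive protocols.

## 2 RELATED WORK

**CP in FL.** Lu et al. [2023] add the rank error of a merged sketch to their coverage bound. Wen et al. [2026] obtain group-conditional coverage with an $O(1/m)$ loss from t-digests. Humbert et al. [2024] reach the centralized rate with one score per client, for a fixed level and identically distributed clients. Plassier et al. [2023, 2024] use label and covariate weights. Our starting point is Shi et al. [2026], from whom we take the idea of estimating score-space ratios by finite differences of sketches.

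**Distributed Quantiles.** Huang et al. [2011] achieve rank error $\varepsilon$ with total communication $O(\sqrt K/\varepsilon)$, and Huang and Yi [2017] give worst-case lower bounds. Dunning and Ertl [2019] and Schiefer et al. [2023] interpolate a sketch in the raw data scale, which helps when the distribution itself is smooth. We interpolate in a scale learned from the clients. To our knowledge, communication rates under smoothness of the ratios alone have not been studied.

**Density Ratio Models and Debiasing.** Chen and Liu [2013] estimate quantiles from uncompressed samples that share an arbitrary baseline and have parametric ratios. Our audits combine the difference estimator of survey sampling Särndal et al. [1992], randomized multilevel telescoping Rhee and Glynn [2015], and an empirical Bernstein argument Maurer and Pontil [2009]. Our lower bounds use standard hypercube and information arguments, as in distributed nonparametric estimation Zhu and Lafferty [2018].

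## 3 PROBLEM SETUP

**Notations.** Client $k\in[K]$ holds $n_k\ge1$ i.i.d. samples from $\mathcal P^k_{XY}$, independently of the other clients, and $n=\sum_kn_k\ge2$. The score function $V(x,y)$ is fixed in advance. Its cumulative distribution function (CDF) on client $k$ is $F^k$, assumed continuous. We identify CDFs with their measures.

Let $N_k(v)$ count client $k$'s scores that are at most $v$, and let $N=\sum_kN_k$. Local and pooled order statistics are $V^k_{(i)}$ and $V_{(i)}$, with $V_{(i)}=+\infty$ for $i>n$. The notation $\widetilde O$ hides powers of $\log n$.

**Federated CP.** As in Shi et al. [2026], an independent test point is drawn from $\sum_k\frac{n_k}n\mathcal P^k_{XY}$, so its score has CDF $F=\sum_k\frac{n_k}nF^k$. A threshold $\hat q_\alpha$ gives the prediction set $\widehat{\mathcal C}_\alpha(x)=\{y:V(x,y)\le\hat q_\alpha\}$. Its realized coverage is $F(\hat q_\alpha)$, and its marginal coverage is $\mathbb E F(\hat q_\alpha)$. We measure efficiency by

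$$\mathrm{Err}(\alpha)=\Big(\mathbb E\big[F(\hat q_\alpha)-(1-\alpha)\big]^2\Big)^{1/2}.$$

**Score-space ratios.** Since $F^k\ll F$, we can write $F^k=R_k\circ F$. The function $R_k:[0,1]\to[0,1]$ is known as the relative distribution Handcock and Morris [1999]. Its derivative gives the reciprocal of the FCPJS weight $\omega^k=dF/dF^k$:

$$R_k'(F(v))=1/\omega^k(v).$$

Fix $\kappa\ge2$ and a nondegenerate closed interval $\mathcal U\subseteq[0,1]$ of target coverages $1-\alpha$.

**Definition 1** (Regular Client)**.** Let $\beta>0$ and $\bar\beta=\lceil\beta\rceil$. Client $k$ is *$\beta$-regular* if, at all points $x,x'\in[0,1]$ within $1/\kappa$ of $\mathcal U$,

$$R_k'(x)\ge\frac1\kappa,\qquad \max_{1\le j\le\bar\beta}|R_k^{(j)}(x)|\le\kappa,\qquad |R_k^{(\bar\beta)}(x)-R_k^{(\bar\beta)}(x')|\le\kappa|x-x'|^{1+\beta-\bar\beta}.$$

By convention, every client is $0$-regular.

Regularity allows shifts of constant size and places no restriction on $F$. Like CP itself, it is invariant under strictly increasing transformations of the score. Lipschitz densities bounded below on a common interval, as in the analysis of FCPJS, give $\beta=1$ for a suitable $\kappa$. So does every increasing transformation of such scores, however irregular.

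## 4 FEDERATED CP WITH RATIO INTERPOLATION

We begin with the limit of merging. We then describe FCPRI and give its upper and lower bounds. Constants $C,c>0$ depend only on $\kappa$ and the interpolation degree $d$ in upper bounds, and only on $\beta$ and $\mathcal U$ in lower bounds.

### 4.1 MOTIVATION

A *$b$-bit merged sketch* is an estimate $\widetilde F=\sum_k\frac{n_k}n\widetilde F_k$ in which each $\widetilde F_k$ is decoded separately. Client $k$ computes a $b$-bit message from its scores and public randomness, and $\widetilde F_k$ depends only on that message and the randomness. The encoder and decoder are arbitrary. The global sketch of FCPJS has this form.

**Proposition 1** (Merging Cannot Exploit Smooth Ratios)**.** *Let $n_k=n/K$, $\beta\ge0$ and $b\ge1$. For every $b$-bit merged sketch, there are $\beta$-regular clients with scores in $[0,1]$ such that*

$$\mathbb E\int_0^1(\widetilde F-F)^2\,dv\ge\frac c{Kb^2}.$$

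*If $\widetilde F$ is a CDF and $\hat q_\alpha$ is its $(1-\alpha)$-quantile, then also $\int_0^1\mathrm{Err}(\alpha)^2d\alpha\ge c/(Kb^2)$.*

**Remark 1.** *The bound holds for every sample size. A client sees only the product of its ratio and the common fine structure, and cannot describe that product in a few bits. To do better, the server must decode the messages jointly.*

### 4.2 METHOD

Choose a degree $d\ge1$ and a spacing $S=2^L$ with $2\le S\le n$. Write $m_k=n_k/S$, $M=n/S$ and $m=M/K$.

**Knots and cells.** For $s\in\{1,2,4,\dots,S\}$, the *$s$-knots* of client $k$ are $V^k_{(is)}$, $1\le i\le\lfloor n_k/s\rfloor$. They cut the line into the *$s$-cells*

$$\{v:js\le N_k(v)<(j+1)s\},\qquad 0\le j\le\lfloor n_k/s\rfloor.$$

For $s\ge2$, an $s$-cell contains at most two $s/2$-cells, its *children*. The *stencil* of cell $j$ consists of the $d+1$ knots whose indices $i$ are closest to $j+\frac12$, with ties broken downward. If there are fewer than $d+1$ knots, it consists of all of them. A stencil always contains the finite endpoints of its cell.

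**Interpolation.** Every score joins a *reference sample* independently with probability $1/S$. Let $G(v)$ be the number of reference scores at most $v$, divided by $M$.

For $v$ in the $j$-th $s$-cell of client $k$, take the polynomial of degree at most $d$ through the stencil points $\big(G(V^k_{(is)}),\,is\big)$. Evaluate it at $G(v)$ and clip the value to $[js,(j+1)s-1]$. Call the result $P_{k,s}(v)$. If the stencil gives fewer than $d+1$ distinct values of $G$, set $P_{k,s}(v)=js$.

For $d=1$ and a bounded cell $[a,a')$, the value before clipping is

$$N_k(a)+n_k\,\frac{G(v)-G(a)}{\widehat\omega},\qquad \widehat\omega=\frac{G(a')-G(a)}{\big(N_k(a')-N_k(a)\big)/n_k}.$$

Thus the reference sample is divided by a finite-difference weight of the FCPJS type.

**Audits.** For $s\ge2$, let $D_{k,s}=P_{k,s/2}-P_{k,s}$. Clipping ensures

$$|P_{k,s}-N_k|\le s-1,\qquad |D_{k,s}|\le s,\qquad N_k=P_{k,S}+\sum_{s\ge2}D_{k,s}.\tag{1}$$

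Each $s$-cell with $s\ge2$ is *audited*, independently of everything else, with probability

$$p_s=\frac{s}{S\log_2^2(2S/s)}.$$

An audit uploads the cell's label, its stencil and its children's stencils. The server can then locate the cell and evaluate $D_{k,s}$ on it. Since $p_S=1$, the server also knows $P_{k,S}$ everywhere.

Set $Z_{k,s}(v)=D_{k,s}(v)/p_s$ if $v$ lies in an audited $s$-cell of client $k$, and $Z_{k,s}(v)=0$ otherwise. With $\lambda=\log(4n(n+1))$ and $H=SL^2$, the server computes a rank estimate and a margin:

$$\widehat N=\sum_kP_{k,S}+\sum_k\sum_{s\ge2}Z_{k,s},\qquad W=\Big(2\lambda\sum_k\sum_{s\ge2}Z_{k,s}^2\Big)^{1/2}+3\lambda H.\tag{2}$$

Both are step functions that jump only at uploaded scores. The threshold is

$$\hat q_\alpha=\inf\{v:\widehat N(v)-W(v)\ge r\},\qquad r=\lceil n(1-\alpha)\rceil+2,\tag{3}$$

with $\hat q_\alpha=+\infty$ if $r>n$ or the set is empty.

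> **Algorithm 1** FCPRI
>
> **Input:** local scores, spacing $S$, degree $d$.
>
> 1. Each client uploads $n_k$, and each of its scores with probability $1/S$.
> 2. In the same message, it reports an audit of each $s$-cell with probability $p_s$, for $s=2,4,\dots,S$.
> 3. The server forms $G$, then $\widehat N$ and $W$ by (2).
>
> **Output:** for any $\alpha$, the set $\widehat{\mathcal C}_\alpha$ with threshold (3).

### 4.3 THEORETICAL ANALYSIS

**Theorem 1** (Validity under Arbitrary Joint Shift)**.** *Client $k$ uploads at most $(6d+7)(m_k+1)$ scores in expectation. For all continuous $F^1,\dots,F^K$ and all $\alpha\in(0,1)$,*

$$\mathbb P\big\{Y_{\rm test}\in\widehat{\mathcal C}_\alpha(X_{\rm test})\big\}\ge1-\alpha.$$

**Theorem 2** (Adaptive Efficiency)**.** *Suppose client $k$ is $\beta_k$-regular, where $0\le\beta_k\le d$. Define*

$$\Lambda=\sum_k\min\{1,m_k^{-2\beta_k}\},\qquad \rho=\frac{\sqrt{\Lambda\log n}}{Km}+\log^3n\left(\frac1{Km}+\frac1{\sqrt{mn}}\right).$$

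*There is a deterministic integer $\Delta\le Cn\rho$ such that, with probability at least $1-2/n$,*

$$V_{(r)}\le\hat q_\alpha\le V_{(r+\Delta)}\quad\text{simultaneously for all }1-\alpha\in\mathcal U.$$

*For these levels, $\mathrm{Err}(\alpha)\le C(n^{-1/2}+\rho)$. In particular, if $n_k=n/K$, $\beta_k=\beta$ and $m\ge1$, then*

$$\mathrm{Err}(\alpha)=\widetilde O\left(\frac1{\sqrt n}+\frac1{m^{1+\beta}\sqrt K}+\frac1{Km}\right).\tag{4}$$

**Remark 2.** *The three terms in (4) pay for sampling, for the clients' ratios and for the common fine structure. The algorithm uses none of $\beta_k$, $\kappa$ or $\mathcal U$. If $K_0$ unidentified clients are arbitrary, for example because they lack overlap, (4) gains only the term $\sqrt{K_0}/(Km)$. Taking $K_0=K$ recovers the rate of merging.*

For the converse, a *$b$-bit protocol* may use public randomness $\xi$ and any number of rounds. At each step, $\xi$ and the bits uploaded so far determine whether to stop and which client speaks next. That client uploads one bit, computed from its scores, $\xi$ and all earlier bits. For every input, at most $Kb$ bits are uploaded in expectation. The level $\alpha$ is revealed afterwards, and $\hat q_\alpha$ may be any function of $\alpha$, $\xi$ and the transcript. Broadcasts are free in this model.

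**Theorem 3** (Minimax Lower Bound)**.** *Let $n_k=n/K$, $\beta\ge0$ and $b\ge1$. For every $b$-bit protocol, there are $\beta$-regular clients with densities in $[\frac12,2]$ on $[0,1]$ such that*

$$\int_{\mathcal U}\mathrm{Err}(1-u)^2\,du\ge c\left(\frac1{\sqrt n}+\frac1{b^{1+\beta}\sqrt K}+\frac1{Kb}\right)^2.$$

**Remark 3.** *FCPRI uses scores only through comparisons. For densities at most $2$ on $[0,1]$, rounding scores up to multiples of $n^{-4}$ preserves all comparisons with probability at least $1-n^{-2}$, and then changes coverage by at most $2n^{-4}$. For $m\ge1$, FCPRI is therefore a protocol with $b=O(m\log n)$. Hence (4) is the minimax rate on this class up to powers of $\log n$. Interaction, knowledge of $\beta$ and giving up validity can each improve it by logarithmic factors at most.*

## 5 COMPARISON OF GUARANTEES

Table 1 compares proved rates for equal sample sizes $n_1=n/K$, omitting constants and logarithms.

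| Method | Assumption | Sketch error | $m$ at which it equals $n^{-1/2}$ |
|---|---|---|---|
| FCPJS, Shi et al. [2026] | positive Lipschitz densities | $m^{-1/2}$ | $Kn_1$ |
| Merged t-digest, Wen et al. [2026] | none | $m^{-1}$ | $\sqrt{Kn_1}$ |
| Randomized merge, Huang et al. [2011], Lu et al. [2023] | none | $m^{-1}K^{-1/2}$ | $\sqrt{n_1}$ |
| **FCPRI** | none | $m^{-1}K^{-1/2}$ | $\sqrt{n_1}$ |
| **FCPRI** | $\beta$-regular clients | $m^{-1-\beta}K^{-1/2}+(Km)^{-1}$ | $n_1^{1/(2+2\beta)}+\sqrt{n_1/K}$ |

Table 1: **Error beyond the sampling term $n^{-1/2}$.** The last row is optimal up to logarithms by Theorem 3.

**Smooth ratios give a polynomial gain.** The sketch error improves on merging by the factor $\min\{m^\beta,\sqrt K\}$. For $\beta=1$ and $K\ge m^2$, it is $m^{-2}K^{-1/2}$, under weaker assumptions than those behind the $m^{-1/2}$ bound of FCPJS.

**The common structure is paid for once.** To reach centralized accuracy, merging uploads $\sqrt{Kn}$ scores in total. FCPRI uploads $\sqrt n+Kn_1^{1/(2+2\beta)}$.

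## 6 LIMITATIONS AND FUTURE WORK

Our results are theoretical, and we report no experiments. The constants and logarithms in (2) are not optimized, and can outweigh the gain at moderate sample sizes. Theorem 3 concerns summaries that serve a range of levels; if one level is fixed in advance, interactive search is much cheaper. Coverage is marginal over the mixture and need not hold for each client. Finally, FCPRI uploads a few individual scores and has no formal privacy guarantee. Whether the gain survives differential privacy is open.

## 7 SUMMARY

For the federated mixture, score-space density ratios are not needed to correct bias, but they govern how much communication calibration requires. Using them to interpolate across clients lowers the sketch error from $1/(m\sqrt K)$ to $1/(m^{1+\beta}\sqrt K)+1/(Km)$, which is optimal up to logarithms. Random audits keep the prediction sets valid under arbitrary joint shift.

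## A ADDITIONAL BACKGROUND DETAILS

**Pooled coverage.** Theorem 4.1 of Bhattacharyya and Barber [2024], with group weights $n_k/n$, gives

$$\mathbb EF(V_{(j)})\ge(j-1)/n,\qquad1\le j\le n.\tag{5}$$

**Concentration.** Let $X_i$ be independent with $|X_i-\mathbb EX_i|\le h$ and total variance at most $\sigma^2$. By Bernstein's inequality Boucheron et al. [2013], each one-sided deviation of $\sum_iX_i$ from its mean exceeds $\sqrt{2t\sigma^2}+\frac23th$ with probability at most $e^{-t}$. If $X_i\ge0$, the downward deviation exceeds $(2t\sum_i\mathbb EX_i^2)^{1/2}$ with probability at most $e^{-t}$ Maurer [2003].

**Order statistics.** For $j\le n$, apply Hoeffding's inequality to $N(v)$ at points where $F(v)=j/n\pm t$. This gives $\mathbb P\{|F(V_{(j)})-j/n|>t\}\le2e^{-2nt^2}$. Integrating, and using $V_{(j)}=+\infty$ for $j>n$, yields

$$\mathbb E\big[F(V_{(j)})-\min\{j/n,1\}\big]^2\le1/n,\qquad j\ge1.\tag{6}$$

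## B TECHNICAL PROOFS

Lemmas are stated where they are first used and proved in Appendix B.5.

### B.1 PROOF OF PROPOSITION 1

Fix a nonzero $C^\infty$ function with compact support in $(0,1)$. Given an interval $\mathcal I=[u_0,u_1]\subseteq[0,1]$ cut into $J$ equal parts, let $\psi_j$ be this function moved affinely onto the $j$-th part. The $\psi_j$ have disjoint supports and $\|\psi_j\|^2=c/J$, where $\|\cdot\|$ is the norm of $L^2(\mathcal I)$. For $\sigma\in\{\pm1\}^J$ and $a>0$, put

$$F_{a,\sigma}(v)=v+a\sum_j\sigma_j\psi_j(v),\qquad v\in[0,1].$$

If $aJ$ is small, this is a CDF with density close to $1$ that maps $\mathcal I$ onto itself. Below, $\epsilon$ is a sufficiently small constant, and information is measured in nats.

**Lemma 1** (Unresolved signs)**.** *Let $\sigma$ be uniform on $\{\pm1\}^J$, and let an observation $O$ satisfy $I(\sigma;O)\le J/4$. Then $\sum_j\mathbb E\operatorname{Var}(\sigma_j\mid O)\ge J/2$. Consequently, every estimator $\widehat F$ based on $O$ has $\mathbb E\|\widehat F-F_{a,\sigma}\|^2\ge ca^2$.*

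**Lemma 2** (From thresholds to a CDF)**.** *Let a CDF $F$ map $\mathcal I$ onto itself, with density at least $\frac12$ there. For a measurable function $q$ on $\mathcal I$, set $\widehat F(v)=u_0+\operatorname{Leb}\{u\in\mathcal I:q(u)\le v\}$. Then*

$$\int_{\mathcal I}\big(F(q(u))-u\big)^2du\ge\tfrac12\|\widehat F-F\|^2.$$

**Step 1.** Take $\mathcal I=[0,\frac12]$, $J=\lceil6b\rceil$ and $F_0=F_{\epsilon/J,\sigma}$. Fix $\Phi\in C^\infty[0,1]$ with $\Phi(x)=x$ on $\mathcal I$ and $\Phi(1)=0$. Draw all $\sigma_j$ and $\theta_1,\dots,\theta_K$ as independent uniform signs, and set

$$F^k=F_0+\epsilon\theta_k\Phi(F_0).$$

Writing $\bar\theta$ for the average of the $\theta_k$, we have $R_k=(\mathrm{id}+\epsilon\theta_k\Phi)\circ(\mathrm{id}+\epsilon\bar\theta\Phi)^{-1}$. This does not involve $F_0$, and it is within $C\epsilon$ of the identity in $C^{\lceil\beta\rceil+1}[0,1]$. Hence all clients are $\beta$-regular.

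**Step 2.** Given $\sigma$ and the public randomness $\xi$, the errors $e_k=\widetilde F_k-F^k$ are independent. Let $e_k'$ be a conditionally independent copy, obtained by redrawing $\theta_k$ and the client's scores. A second moment is at least the variance, so

$$\mathbb E\|\widetilde F-F\|^2\ge\frac1{2K^2}\sum_k\mathbb E\|e_k-e_k'\|^2.$$

**Step 3.** The event $(\theta_k,\theta_k')=(1,-1)$ has probability $\frac14$ and is independent of $(\sigma,\xi)$. On this event,

$$e_k-e_k'=(\widetilde F_k-\widetilde F_k')-2\epsilon F_0\quad\text{on }\mathcal I.$$

Thus $(\widetilde F_k-\widetilde F_k')/(2\epsilon)$ estimates $F_0$ from $\xi$ and $2b$ bits. These carry at most $2b\log2\le J/4$ nats about $\sigma$. Lemma 1 gives $\mathbb E\|e_k-e_k'\|^2\ge c/b^2$.

By Step 2, the first claim holds on average over $(\sigma,\theta)$, and hence for some fixed choice. The second follows from Lemma 2 on $[0,1]$, where $\widehat F=\widetilde F$ almost everywhere. □

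### B.2 PROOF OF THEOREM 1

Let $\Sigma(v)=\sum_k\sum_{s\ge2}D_{k,s}(v)^2/p_s$.

**Lemma 3** (Certified rank band)**.** *Conditionally on the scores and the reference sample, with probability at least $1-1/n$,*

$$|\widehat N(v)-N(v)|\le W(v)\le\sqrt{2\lambda\Sigma(v)}+5\lambda H\qquad\text{for all }v.$$

**Step 1.** Write $s=2^{1-l}S$ with $1\le l\le L$, so that $p_s=2^{1-l}/l^2$. The expected number of audited cells of client $k$ is at most

$$\sum_{s\ge2}p_s\Big(\frac{n_k}s+1\Big)\le m_k\sum_ll^{-2}+\sum_l2^{1-l}\le2(m_k+1).$$

Each audit costs at most $3(d+1)$ scores. The reference sample adds $m_k$ in expectation, which proves the size bound.

**Step 2.** If $r>n$, coverage is $1$. Otherwise, on the event of Lemma 3, $\widehat N(v)-W(v)\ge r$ implies $N(v)\ge r$. Hence $\hat q_\alpha\ge V_{(r)}$ on that event, and (5) gives

$$\mathbb EF(\hat q_\alpha)\ge\mathbb EF(V_{(r)})-\frac1n\ge\frac{r-2}n\ge1-\alpha.\qquad\square$$

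### B.3 PROOF OF THEOREM 2

Call $v$ *central* if $F(v)$ is within $1/(2\kappa)$ of $\mathcal U$.

**Lemma 4** (Uniform local concentration)**.** *With probability at least $1-1/n$, the following holds for each triple $(\hat\mu,\mu,\nu)$ among $(N_k/n_k,F^k,n_k)$, $(G,F,M)$ and $(N/n,F,n)$. For all intervals $I=(a,a']$, possibly unbounded,*

$$|\hat\mu(I)-\mu(I)|\le C\Big(\sqrt{\lambda\mu(I)/\nu}+\lambda/\nu\Big).$$

**Lemma 5** (Interpolation error)**.** *On the event of Lemma 4, for all $k$, all $s$ and all central $v$,*

$$|P_{k,s}(v)-N_k(v)|\le C\Big(s\,(s/n_k)^{\beta_k}+\sqrt{\lambda s(1+n_k/M)}\Big).$$

We work on the events of Lemmas 3 and 4, which hold together with probability at least $1-2/n$.

**Step 1.** For central $v$, apply Lemma 5 at scales $s$ and $s/2$. Using $s/n_k\le1/m_k$, and $|D_{k,s}|\le s$ when $m_k<1$, we get

$$D_{k,s}(v)^2\le Cs^2\min\{1,m_k^{-2\beta_k}\}+C\lambda s(1+n_k/M).$$

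We have $\sum_ss^2/p_s=S^2\sum_l2^{1-l}l^2\le12S^2$, $s/p_s\le SL^2$ and $\sum_kn_k/M=S$. Therefore

$$\Sigma(v)\le CS^2\Lambda+C\lambda L^3S(K+S).$$

Since $n=SKm$ and $\lambda,L\le C\log n$, Lemma 3 gives

$$W(v)\le C\Big(S\sqrt{\lambda\Lambda}+\lambda L^{3/2}\sqrt{SK}+\lambda L^2S\Big)\le Cn\rho=:\overline W.$$

**Step 2.** The inequality $\hat q_\alpha\ge V_{(r)}$ was shown in Appendix B.2. For the upper bound we may assume that $\rho$ is below a small constant, since otherwise $\Delta=n$ works. Take $\Delta=\lceil2\overline W\rceil\le Cn\rho$. We may also assume $r+\Delta\le n$.

Put $v^*=V_{(r+\Delta)}$. By Lemma 4 and $\lambda/n\le C\rho$,

$$|F(v^*)-(1-\alpha)|\le\frac{\Delta+3}n+C\sqrt{\lambda/n}\le C(\rho+\sqrt\rho)\le\frac1{2\kappa}.$$

So $v^*$ is central, and

$$\widehat N(v^*)-W(v^*)\ge N(v^*)-2\overline W\ge r.$$

Hence $\hat q_\alpha\le v^*$.

**Step 3.** On the same events,

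$$|F(\hat q_\alpha)-(1-\alpha)|\le\frac{\Delta+3}n+\max_{j\in\{r,r+\Delta\}}\big|F(V_{(j)})-\min\{j/n,1\}\big|.$$

Their complement contributes at most $2/n$ to the mean square. By (6), $\mathrm{Err}(\alpha)\le C(n^{-1/2}+\rho)$. Substituting $\Lambda=Km^{-2\beta}$ gives (4). □

### B.4 PROOF OF THEOREM 3

Use the functions of Appendix B.1 with $\mathcal I=\mathcal U$. Let $\Pi$ be the transcript and $O=(\Pi,\xi)$. By Lemma 2, it suffices to bound $\mathbb E\|\widehat F-F\|^2$ from below for every estimator $\widehat F$ based on $O$. Given $\xi$, the possible transcripts form a prefix-free set, so the conditional entropy of $\Pi$ is at most $Kb\log2$. We use one prior for each term.

**Step 1.** Take $J=1$ and $F^k=F_{\epsilon/\sqrt n,\sigma}$ for all $k$. Then $R_k$ is the identity, so every client is regular. Bounding relative entropy to the uniform law by the $\chi^2$ divergence gives $I(\sigma;O)\le\epsilon^2\|\psi_1'\|^2\le\frac14$. Lemma 1 gives the bound $c/n$.

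**Step 2.** Take $J=\lceil3Kb\rceil$ and $F^k=F_{\epsilon/J,\sigma}$ for all $k$. Again $R_k$ is the identity, and $I(\sigma;O)\le Kb\log2\le J/4$. Lemma 1 gives $c/(Kb)^2$.

**Step 3.** Take $J=\lceil3b\rceil$, $a=\epsilon J^{-1-\beta}$ and $F^k=F_{a,\sigma_k}$, with independent uniform sign vectors $\sigma_k$.

We first check regularity for $\beta>0$. If $h$ is $F^k-\mathrm{id}$ or $F-\mathrm{id}$, then $|h^{(j)}|\le C\epsilon J^{j-1-\beta}\le C\epsilon$ for $j\le\bar\beta$, and

$$|h^{(\bar\beta)}(x)-h^{(\bar\beta)}(x')|\le C\epsilon J^{\bar\beta-1-\beta}\min\{1,J|x-x'|\}\le C\epsilon|x-x'|^{1+\beta-\bar\beta}.$$

Since $F'\ge\frac12$, the inverse function and chain rules give the same bounds of order $\epsilon$ for $R_k-\mathrm{id}=(F^k-F)\circ F^{-1}$. So every client is $\beta$-regular.

Given $\xi$, the inputs that produce any one transcript form a product set across clients. The vectors $\sigma_k$ therefore remain independent given $O$. Moreover, $O$ carries at most $Kb\log2\le KJ/4$ nats about all $KJ$ signs. By Lemma 1,

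$$\mathbb E\|\widehat F-F\|^2\ge\int_{\mathcal U}\mathbb E\operatorname{Var}(F(v)\mid O)\,dv=\frac{ca^2}{K^2J}\sum_{k,j}\mathbb E\operatorname{Var}(\sigma_{kj}\mid O)\ge\frac{c}{Kb^{2+2\beta}}.$$

All densities above lie in $[\frac12,2]$ for small $\epsilon$. Taking the largest of the three bounds, and an instance that attains at least its prior average, proves the theorem. □

### B.5 PROOF OF TECHNICAL LEMMAS

#### B.5.1 Proof of Lemma 1

Independence of the signs gives $\sum_jI(\sigma_j;O)\le I(\sigma;O)$. Pinsker's inequality gives $\mathbb E\big[\mathbb E(\sigma_j\mid O)^2\big]\le2I(\sigma_j;O)$. Hence

$$\sum_j\mathbb E\operatorname{Var}(\sigma_j\mid O)\ge J-2I(\sigma;O)\ge J/2.$$

The posterior mean minimizes squared error and the $\psi_j$ have disjoint supports. So any estimator has risk at least $a^2\sum_j\|\psi_j\|^2\,\mathbb E\operatorname{Var}(\sigma_j\mid O)\ge ca^2$. □

#### B.5.2 Proof of Lemma 2

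Clipping $q$ to $\mathcal I$ does not increase the left side, and it leaves $\widehat F$ unchanged in the interior of $\mathcal I$. Put $g=F\circ q$ and $\Psi(x)=u_0+\operatorname{Leb}\{u\in\mathcal I:g(u)\le x\}$, so that $\widehat F=\Psi\circ F$.

Replacing $g$ by its increasing rearrangement preserves $\Psi$ and does not increase $\int_{\mathcal I}(g(u)-u)^2du$. For nondecreasing $g$, integrate $2|x-u|$ over the region between the graph of $g$ and the diagonal, in both orders. This gives

$$\int_{\mathcal I}(g(u)-u)^2du=\int_{\mathcal I}(\Psi(x)-x)^2dx=\int_{\mathcal I}(\widehat F-F)^2dF\ge\tfrac12\|\widehat F-F\|^2.\qquad\square$$

#### B.5.3 Proof of Lemma 3

Condition on the scores and the reference sample, and fix $v$. The variables $Z_{k,s}$ are independent with means $D_{k,s}$, so $\mathbb E\widehat N=N$ by (1). Both $|Z_{k,s}|$ and $|Z_{k,s}-D_{k,s}|$ are at most $s/p_s\le H$. The sum $\widehat\Sigma=\sum Z_{k,s}^2$ has mean $\Sigma$, and $\sum\mathbb EZ_{k,s}^4\le H^2\Sigma$.

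By Appendix A, with probability at least $1-4e^{-\lambda}$,

$$|\widehat N-N|\le\sqrt{2\lambda\Sigma}+\tfrac23\lambda H,\qquad -H\sqrt{2\lambda\Sigma}\le\widehat\Sigma-\Sigma\le H\sqrt{2\lambda\Sigma}+\tfrac23\lambda H^2.$$

The bounds on $\widehat\Sigma$ imply

$$\sqrt\Sigma\le\sqrt{\widehat\Sigma}+H\sqrt{2\lambda},\qquad\sqrt{\widehat\Sigma}\le\sqrt\Sigma+H\sqrt\lambda.$$

The first gives $|\widehat N-N|\le\sqrt{2\lambda\widehat\Sigma}+\frac83\lambda H\le W$. The second gives $W\le\sqrt{2\lambda\Sigma}+5\lambda H$.

All these quantities depend on $v$ only through $N(v)\in\{0,\dots,n\}$. A union bound gives failure probability at most $4(n+1)e^{-\lambda}=1/n$. □

#### B.5.4 Proof of Lemma 4

For each triple and each fixed $I$, $\nu\hat\mu(I)$ is a sum of independent Bernoulli variables with mean $\nu\mu(I)$. Cut the line into $n$ intervals of $\mu$-mass $1/n$. Apply Bernstein's inequality with $t=3\lambda$ to every union of consecutive pieces. Over all $K+2$ triples, the failure probability is at most $(K+2)n(n+1)e^{-3\lambda}\le1/n$.

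Any interval lies between two such unions, the inner one possibly empty, whose $\mu$-masses differ by at most $2/n\le2/\nu$. This extends the bound to all intervals. □

#### B.5.5 Proof of Lemma 5

Write $\beta=\beta_k$, $R=R_k$, $w=s/n_k$ and $\eta=\lambda(1/n_k+1/M)$. The claimed bound is $Cs(w^\beta+\sqrt{\eta/w})$. Let $A\ge d+1$ be a large constant. If $\beta=0$, $w>1/A$ or $w<A\eta$, the claim follows from (1).

Assume from now on that $\beta>0$ and $A\eta\le w\le1/A$. The stencil then has $d+1$ knots $v_0<\dots<v_d$. Put

$$(y,u,g)=\big(N_k(v)/n_k,\ F(v),\ G(v)\big),$$

and define $(y_i,u_i,g_i)$ in the same way at $v_i$.

**Step 1.** We show that the interpolation nodes are well spaced. Lemma 4 and the arithmetic–geometric mean inequality give, for every interval $I$,

$$\big|N_k(I)/n_k-F^k(I)\big|\le\tfrac12F^k(I)+C\eta,\qquad|G(I)-F(I)|\le\tfrac12F(I)+C\eta.\tag{7}$$

By the definition of the stencil, $|y_i-y|\le(d+1)w$. So (7) gives $|R(u_i)-R(u)|\le Cw$. Since $v$ is central,

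$$|R(u_i)-R(u)|\ge\kappa^{-1}\min\{|u_i-u|,\,1/(2\kappa)\}.$$

For large $A$, this forces $|u_i-u|\le Cw\le1/(2\kappa)$. Thus all $u_i$ lie in the region where $R$ is regular, and (7) gives $|g_i-g|\le Cw$.

For $I=(v_{i-1},v_i]$ we have $N_k(I)/n_k=w$ and $F^k(I)\le\kappa F(I)$. By (7), $w\le3\kappa G(I)+C\eta$. So $g_i-g_{i-1}\ge w/(6\kappa)$ for large $A$. The nodes are therefore distinct, and their Lagrange basis polynomials satisfy $|\ell_i(g)|\le C$.

**Step 2.** Let $T(x)=\sum_{j=1}^{\bar\beta}R^{(j)}(u)x^j/j!$. Since $\bar\beta\le d$, interpolation reproduces the polynomial $x\mapsto y+T(x-g)$. Hence

$$\sum_i\ell_i(g)y_i-y=\sum_i\ell_i(g)\big[y_i-y-T(g_i-g)\big].$$

Each bracket is the sum of three terms, which satisfy

$$\big|y_i-y-(R(u_i)-R(u))\big|\le C\sqrt{\eta w},$$

$$\big|R(u_i)-R(u)-T(u_i-u)\big|\le Cw^{1+\beta},$$

$$\big|T(u_i-u)-T(g_i-g)\big|\le C\big|(u_i-u)-(g_i-g)\big|\le C\sqrt{\eta w}.$$

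The first and third use Lemma 4 on the interval between $v$ and $v_i$, together with $\eta\le w$. The third also uses that $T$ is $C$-Lipschitz on $[-Cw,Cw]$. The second is Taylor's theorem.

Multiplying by $n_k$ bounds the error before clipping by $Cs(w^\beta+\sqrt{\eta/w})$. The clipping interval contains $N_k(v)$, so clipping cannot increase the error. □
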